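# Semidefinite Ranking: One Voting Rule for All Neutral Mallows Models of Negative Type

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy votes are needed to recover a true ranking of $m$ alternatives when the noise model is unknown. The modal ranking rule is correct in the limit for every distance metric, but it can need exponentially many votes. We consider Mallows noise with an unknown distance that is neutral and of negative type. These distances form a cone of dimension at least $(m!-1)/2$, which contains the Kendall tau, footrule, Spearman and Hamming distances. We give a single rule such that, whenever $N$ votes suffice for a rule that knows the distance, $\widetilde O(m^3N^2)$ votes suffice for ours. For large $m$ and $20\ln m\le N\le e^{m/300}$, every rule needs $\Omega(m^3N^2)$ votes in the worst case. If either assumption on the distance is dropped, $\Omega(m!)$ votes can be needed even when $N$ is polynomial. Direct evaluation of our rule takes exponential time; we give a faster variant for local distances.

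## 1. Introduction

In crowdsourcing, votes are noisy estimates of a true ranking, and the designer rarely knows what form the noise takes. Caragiannis, Procaccia, and Shah (2014) therefore asked for a voting rule that finds the truth under any reasonable noise. They showed that the *modal ranking* rule, which returns the most frequent vote, is correct in the limit whenever the probability of a vote decreases with its distance from the truth, whatever the metric. They also showed that, up to ties, it is the only such rule in a large family.

This guarantee concerns the limit, and the limit can be far away. Under the classical model of Mallows (1957) with constant noise, $O(\log m)$ votes determine a ranking of $m$ alternatives (Caragiannis et al., 2013). The modal ranking rule must wait for a voter who makes no mistake at all, which takes exponentially many votes. We would like robustness at a crowd size comparable to what the noise itself demands. Our question is:

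> *If $N$ votes suffice when the distance that governs the noise is known, how many suffice when it is not?*

### 1.1 Overview of Results

We work with Mallows models, in which a vote $\sigma$ has probability proportional to $e^{-d(\sigma,\sigma^*)}$ when the truth is $\sigma^*$. We assume that $d$ is *neutral*, meaning that it ignores the names of the alternatives, and of *negative type*, meaning that it is a squared Euclidean distance in some feature space. The features, their number and the noise level are all unknown and unrestricted.

For this class, the answer to our question is $\widetilde\Theta(m^3N^2)$ over a wide range of $N$. Here and below, the tilde hides factors polylogarithmic in $m$ and $N$.

The upper bound is Theorem 1 in Section 3. It is attained by the *semidefinite ranking* rule, which has no parameters. For each candidate ranking, the rule writes the voters' errors as permutation matrices and averages them. It selects the candidate whose average is closest to being positive semidefinite. Theorem 2 gives a bound of $\widetilde O(m^5N^2)$ when voters share a distance but draw their noise levels independently from an arbitrary distribution. Corollary 1 combines the rule with modal ranking, so as to keep both bounds and be correct in the limit for every metric.

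The lower bound is Theorem 3 in Section 4. For large $m$ and $20\ln m\le N\le e^{m/300}$, it matches Theorem 1 in the worst case up to a factor of $O(\log^3 m)$.

Section 5 shows that the assumptions are needed. Without neutrality, negative type or the exponential form of the noise, $\Omega(m!)$ votes can be necessary although $N$ is polynomial (Theorem 4). It also shows that modal ranking and two broad families of classical rules fail to meet our guarantee (Theorem 5).

Section 6 treats distances whose features involve a bounded number of alternatives. When $N$ and the diameter are polynomial, a variant of the rule uses polynomially many votes and quasipolynomial time. A polynomial-time rule for pairwise features would put isomorphism of rigid graphs in RP (Theorem 6).

### 1.2 Related Work

The closest work is that of Caragiannis et al. (2013, 2014). Their sample bounds concern the Kendall tau distance, and their results for general metrics concern the limit. Mallows models for other distances go back to Fligner and Verducci (1986) and Diaconis (1988). Klementiev, Roth, and Small (2008) estimate the expertise of voters under a given distance. Alimohammadi and Asgari (2025) recover the central ranking when the distance is an unknown member of the one-parameter family $\sum_a|\sigma^{-1}(a)-\tau^{-1}(a)|^\alpha$. Our class contains this family for $\alpha\le2$. We know of no earlier polynomial guarantee for all neutral distances of negative type.

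Competing with an estimator that knows the noise is the goal of adaptive location estimation (Stone, 1975). On the real line, Compton and Valiant (2025) and Wang and Gao (2026) attain the two-point testing bound, up to logarithmic and constant factors respectively, under shape constraints such as symmetry and log-concavity. We use the same benchmark. In our setting a quadratic loss is unavoidable.

Several ingredients are classical. The link between negative type and positive definiteness is due to Schoenberg (1938). Positive definite kernels on rankings are studied by Jiao and Vert (2015) and Mania et al. (2018). The fact that logarithmically many samples control the regular representation of a group in operator norm is the phenomenon behind the theorem of Alon and Roichman (1994). Our Lemma 5 is a quantitative form of the uniqueness of the polar decomposition. The positivity arguments in Section 4 are simple cases of correlation inequalities for ferromagnets (Griffiths, 1967).

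## 2. Preliminaries

The alternatives are $[m]=\{1,\dots,m\}$, with $m\ge3$. A ranking is a permutation $\sigma\in S_m$, where $\sigma(j)$ is the alternative in position $j$. A voting rule is a possibly randomized map from profiles $(\sigma_1,\dots,\sigma_n)$ to rankings. We write $L=\ln m!$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The letters $C$ and $c$ denote positive absolute constants.

**Distances.** A *distance* is a symmetric function $d$ on pairs of rankings that is zero on the diagonal and positive elsewhere. It is a *metric* if it satisfies the triangle inequality.

- A distance is *neutral* if $d(g\sigma,g\tau)=d(\sigma,\tau)$ for all $g,\sigma,\tau$. We then write $d(g)=d(\mathrm{id},g)$.
- A distance is of *negative type* if $d(\sigma,\tau)=\|\Phi(\sigma)-\Phi(\tau)\|^2$ for some map $\Phi$ into a Euclidean space. Equivalently, $\sum_{\sigma,\tau}z_\sigma z_\tau d(\sigma,\tau)\le0$ whenever $\sum_\sigma z_\sigma=0$.

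Let $\mathcal N_m$ be the set of neutral distances of negative type. It is closed under sums and positive scaling. It contains Spearman's sum of squared displacements. It also contains every neutral metric that embeds isometrically in $\ell_1$, such as the footrule, the Hamming distance, and the Kendall tau distance $d_{KT}$, which counts discordant pairs.

Adding $B$ to all off-diagonal values decreases the quadratic form above by $B\|z\|^2$. Hence every neutral distance enters $\mathcal N_m$ after a large enough constant is added. In particular, $\mathcal N_m$ spans the same space as all neutral distances, whose dimension is at least $(m!-1)/2$.

**Noise models.** In the *Mallows model* $G_d$, votes are independent and $\Pr[\sigma;\sigma^*]\propto e^{-d(\sigma,\sigma^*)}$. The noise level is absorbed into $d$. If $d$ is neutral, a vote equals $\sigma^*g$, where the *error* $g$ has law
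$$\nu_d(g)=e^{-d(g)}/Z,\qquad Z\ge1 .$$

A rule *succeeds with $n$ votes* if, for every $\sigma^*$, it returns $\sigma^*$ from $n$ votes with probability at least $3/4$. Let $N(d)$ be the least $n$ with which some rule, possibly tailored to $d$, succeeds under $G_d$.

Following Caragiannis et al. (2013), a noise model is *$d$-monotone* if, for each truth, the probability of a vote is a strictly decreasing function of its distance from the truth. A rule is *accurate in the limit* if, for each truth, its probability of error tends to zero as $n\to\infty$. It is *monotone-robust* with respect to $d$ if this holds for every $d$-monotone model.

**Positive definite functions.** Let $\lambda(g)$ be the $m!\times m!$ permutation matrix of the map $h\mapsto gh$ on $S_m$. For $f:S_m\to\mathbb R$, put $\lambda(f)=\sum_g f(g)\lambda(g)$. Its $(x,y)$ entry is $f(xy^{-1})$. We call $f$ *positive definite* if $\lambda(f)\succeq0$, that is, if $\lambda(f)$ is symmetric and positive semidefinite.

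Schoenberg (1938) showed that the matrix $(e^{-td(x,y)})_{x,y}$ is positive semidefinite for every $d$ of negative type and every $t\ge0$. Reindexing by inverses shows that $g\mapsto e^{-td(g)}$ is positive definite for $d\in\mathcal N_m$. In particular, so is $\nu_d$.

**Two standard tools.** The first is the matrix Bernstein inequality, applied to centered summands of norm at most $2$ and total variance at most $n$.

**Lemma 1** (Tropp, 2012, Theorem 1.6)**.** *If $M$ is the average of $n$ independent random orthogonal $D\times D$ matrices and $0<\varepsilon\le1$, then $\Pr[\|M-\mathbb EM\|>\varepsilon]\le2De^{-n\varepsilon^2/4}$.*

The second is Le Cam's two-point bound. For a distribution $\nu$ on $S_m$ and $u\in S_m$, let
$$H_u(\nu)=\sum_g\big(\sqrt{\nu(g)}-\sqrt{\nu(ug)}\big)^2 .$$

**Lemma 2.** *Let $d$ be neutral and let $\beta\ge0$ be random. Suppose that some procedure succeeds from $N$ independent pairs $(\beta_i,\sigma_i)$, where $\beta_i$ is distributed as $\beta$ and $\sigma_i$ is drawn from $G_{\beta_id}$. Then $\mathbb E\,H_u(\nu_{\beta d})\ge1/(4N)$ for all $u\ne\mathrm{id}$.*

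*Proof.* Let $H$ be this expectation. Under the truths $\mathrm{id}$ and $u^{-1}$, the laws of one pair have Hellinger affinity $1-H/2$. The squared total variation distance between the laws of $N$ pairs is therefore at most $1-(1-H/2)^{2N}\le NH$. Success requires total variation distance at least $1/2$. ■ (Proof of Lemma 2)

We will also use the elementary inequality
$$(a-b)(1-b/a)\ge(\sqrt a-\sqrt b)^2\qquad(a\ge b>0).\tag{1}$$

## 3. Semidefinite Ranking Adapts to the Unknown Distance

**Definition 1** (Semidefinite Ranking)**.** Given votes $\sigma_1,\dots,\sigma_n$, the *error matrix* and the *score* of a ranking $\tau$ are
$$E_\tau=\frac1n\sum_{i=1}^n\lambda(\tau^{-1}\sigma_i),\qquad \mathrm{sc}(\tau)=\min_{Q\succeq0}\|E_\tau-Q\| .$$
The *semidefinite ranking* rule returns a ranking of minimum score, breaking ties uniformly at random.

Modal ranking can be described with the same matrices. The fraction of votes equal to $\tau$ is $\operatorname{tr}(E_\tau)/m!$, so modal ranking maximizes the average eigenvalue of $E_\tau$. Averaging over $m!$ directions can dilute the evidence against a wrong candidate. The operator norm retains this evidence even if it lies in a single direction.

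**Theorem 1.** *Let $d\in\mathcal N_m$, $N=N(d)$ and $\delta\in(0,1)$. Under $G_d$, semidefinite ranking returns the truth with probability at least $1-\delta$ whenever*
$$n\ge C\,N^2\,\ln^2(m!N)\,\ln(m!/\delta).$$
*This remains true if an adversary sees the votes and replaces at most $cn/(N\ln(m!N))$ of them.*

The proof uses the *margin* of an error distribution $\nu$, which we define as
$$\gamma(\nu)=\min_{u\ne\mathrm{id}}\big\|(I-\lambda(u))^2\lambda(\nu)\big\| .$$
We first show that a large margin is enough for our rule. We then show that the margin is large whenever any rule can succeed with few votes.

**Lemma 3.** *Let the errors be drawn independently from a positive definite distribution $\nu$ with $\gamma(\nu)\ge\gamma>0$. If $n\ge4\cdot10^4\,\gamma^{-2}\ln(2\,m!/\delta)$, then semidefinite ranking returns the truth with probability at least $1-\delta$, even if up to $\gamma n/200$ votes are replaced.*

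*Proof.* Let $S=\lambda(\nu)\succeq0$, and note that $\gamma\le4$. Before replacement, $\mathbb E[E_{\sigma^*}]=S$. By Lemma 1, $\|E_{\sigma^*}-S\|\le\gamma/100$ with probability at least $1-\delta$. The replacements move $E_{\sigma^*}$ by at most $\gamma/100$. So, with $\varepsilon=\gamma/50$, we have $\|E_{\sigma^*}-S\|\le\varepsilon$ and $\mathrm{sc}(\sigma^*)\le\varepsilon$.

Suppose that $\mathrm{sc}(\tau)\le\varepsilon$, and put $U=\lambda(\tau^{-1}\sigma^*)$. Since $E_\tau=UE_{\sigma^*}$, some $Q\succeq0$ satisfies $\|US-Q\|\le2\varepsilon$. Lemma 5 in the appendix gives $\|(I-U)^2S\|\le40\varepsilon<\gamma$. Hence $\tau=\sigma^*$. ■ (Proof of Lemma 3)

**Lemma 4.** *Let $f$ be positive definite with $f(\mathrm{id})=1$. For every distribution $\nu$ and every $u\in S_m$,*
$$\big\|(I-\lambda(u))^2\lambda(\nu)\big\|\ \ge\ \sum_g\big(\nu(g)-\nu(ug)\big)\big(f(g)-f(ug)\big).\tag{2}$$

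*Proof.* Let $U=\lambda(u)$ and $p(g)=2\nu(g)-\nu(ug)-\nu(u^{-1}g)$. Then
$$\lambda(p)=(2I-U-U^T)\lambda(\nu)=-U^T(I-U)^2\lambda(\nu),$$
so the left side of (2) is $\|\lambda(p)\|$. The right side equals
$$\sum_gp(g)f(g)=\operatorname{tr}\big(\lambda(p)\lambda(f)^T\big)/m! .$$
The matrix $\lambda(f)/m!$ is positive semidefinite with trace $1$, so this is at most $\|\lambda(p)\|$. ■ (Proof of Lemma 4)

If $f$ orders the rankings in the same way as $\nu$, then no term in (2) is negative. Negative type provides such a function, because every positive power of $\nu_d$ is positive definite.

*Proof of Theorem 1.* Let $\nu=\nu_d$ and $T=\ln(8\,m!N)\ge1$, and fix $u\ne\mathrm{id}$. For each $g$, let $a\ge b$ be the two numbers $\nu(g)$ and $\nu(ug)$. Call $g$ *heavy* if $a\ge e^{-T}$.

**Step 1:** Elements that are not heavy contribute at most $m!e^{-T}=1/(8N)$ to $H_u(\nu)$. Lemma 2 with $\beta=1$ therefore gives
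$$\sum_{g\text{ heavy}}(\sqrt a-\sqrt b)^2\ge\frac1{8N}.\tag{3}$$

**Step 2:** Apply Lemma 4 to $f=e^{-d/T}=(Z\nu)^{1/T}$. Every term of (2) is nonnegative. By concavity, $1-r^{1/T}\ge(1-r)/T$ for $r\in(0,1]$. Using $Z\ge1$ and (1), the term of a heavy $g$ is
$$(a-b)(Za)^{1/T}\big(1-(b/a)^{1/T}\big)\ \ge\ \frac{(a-b)(1-b/a)}{eT}\ \ge\ \frac{(\sqrt a-\sqrt b)^2}{eT}.$$

**Step 3:** Summing and using (3) gives $\gamma(\nu)\ge1/(8eNT)$. Since $\nu$ is positive definite, Lemma 3 completes the proof. ■ (Proof of Theorem 1)

A crowd may contain both experts and voters who answer at random. The same rule handles such a crowd, even when compared with a procedure that is told the expertise of every voter.

**Theorem 2.** *Let $d\in\mathcal N_m$. Suppose that each voter independently draws $\beta_i$ from a common distribution on $[0,\infty)$ and votes according to $G_{\beta_id}$. Suppose that some procedure that knows $d$ and all the $\beta_i$ succeeds with $N$ votes. Then semidefinite ranking returns the truth with probability at least $1-\delta$ whenever*
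$$n\ge C\,N^2L^2\,\ln^2(m!N)\,\ln(m!/\delta).$$

*Proof.* The errors have law $\bar\nu=\mathbb E\,\nu_{\beta d}$, which is positive definite. We need one function $f$ that works for all $\beta$. Let $\mathcal J$ be the set of integers $j$ such that $4^{j-1}<d(g)\le4^j$ for some $g$. Lemma 6 in the appendix shows that $|\mathcal J|\le5L$. Put
$$f(g)=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}e^{-d(g)/4^j}.$$
This function is positive definite, equals $1$ at the identity, and decreases with $d$.

Fix $u\neq\mathrm{id}$ and $\beta$. Define $T$, $a$, $b$ and heaviness as in the previous proof, now for $\nu_{\beta d}$. All terms of (2) for $\nu_{\beta d}$ are nonnegative. Consider a heavy $g$ with $a>b$, and let $x<y$ be the two numbers $d(g)$ and $d(ug)$. Keeping only the scale $j$ with $4^{j-1}<y\le4^j$ gives
$$|f(g)-f(ug)|\ge\frac{y-x}{e\,4^j|\mathcal J|}\ge\frac{y-x}{20eLy}.$$

Heaviness implies $\beta x\le T$. We claim that
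$$1-b/a=1-e^{-\beta(y-x)}\le2T(y-x)/y .$$
If $y\le2x$, this follows from $\beta\le T/x\le2T/y$. If $y>2x$, the right side exceeds $1$.

By the last two displays and (1), the term of $g$ is at least $(\sqrt a-\sqrt b)^2/(40eLT)$. So the sum in (2) for $\nu_{\beta d}$ is at least
$$\frac{H_u(\nu_{\beta d})-1/(8N)}{40eLT}.$$
That sum is linear in the distribution. Averaging over $\beta$ and applying Lemmas 2 and 4 gives $\gamma(\bar\nu)\ge1/(320eNLT)$. Now apply Lemma 3. ■ (Proof of Theorem 2)

These bounds are compatible with the full robustness of modal ranking.

**Corollary 1.** *Consider the rule that returns the most frequent vote if it leads every other ranking by at least $n^{3/4}$ votes, and uses semidefinite ranking otherwise. This rule is monotone-robust with respect to every metric. In the absence of an adversary, it also satisfies the bounds of Theorems 1 and 2 with $\delta=1/4$.*

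*Proof.* In a monotone model the truth is the unique most likely vote. Its lead grows linearly in $n$ with probability tending to one, which proves the first claim.

In the models of Theorems 1 and 2, no ranking is more likely than the truth. By Hoeffding's inequality, the probability that some ranking leads the truth by $n^{3/4}$ votes is at most $m!e^{-\sqrt n/2}$. This is at most $1/8$ when $n\ge CL^3$. Apply the two theorems with $\delta=1/8$ and enlarge $C$. ■ (Proof of Corollary 1)

The characterization of Caragiannis et al. (2014) concerns generalized scoring rules, which see only the fraction of voters who cast each vote. The rule of Corollary 1 also uses the size of the crowd.

## 4. How Many Votes Does an Unknown Distance Cost?

We now show that neither the square of $N$ nor the cube of $m$ in Theorem 1 can be avoided, by any rule.

**Theorem 3.** *Let $m$ be sufficiently large, let $N$ be an integer with $20\ln m\le N\le e^{m/300}$, and let $n\le10^{-8}m^3N^2$. For every voting rule there is a metric $d\in\mathcal N_m$ with $N(d)\le N$ such that the rule does not succeed with $n$ votes under $G_d$.*

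The construction hides the order of one pair of alternatives in many weak correlations with other pairs. A rule that knows these correlations can pool them. Any other rule must first find them.

*Proof.* Set
$$k=\lfloor m/2\rfloor-1,\qquad t=\frac{100}{kN},\qquad \ell=\Big\lceil\frac8{Nt^2}\Big\rceil .$$
For large $m$ we have $k\ge m/3$, $t<1$, and
$$\ell t\le0.09k,\qquad nt^2\le0.01k,\qquad \ell\le e^{0.02k},\qquad n\le e^{0.03k}.\tag{4}$$

**Step 1: The metrics.** Let $K\le S_m$ be generated by $k+1$ disjoint transpositions. Write its elements as $(x,s)\in\mathbb F_2^k\times\{\pm1\}$. Let $|x|$ be the Hamming weight, and let $\chi_a(x)=(-1)^{a\cdot x}$. For $A=(a_1,\dots,a_\ell)\in(\mathbb F_2^k)^\ell$, define
$$\psi_A(x,s)=|x|\ln2+\operatorname{artanh}(t)\sum_{j=1}^\ell\big(1-s\chi_{a_j}(x)\big).$$
This function is positive off the identity. It has the form $\sum_\theta w_\theta(1-\theta)$, where $\theta$ ranges over the characters of $K$ and $w_\theta\ge0$. It therefore defines an invariant metric on $K$. That metric is the squared distance between the vectors $(\sqrt{w_\theta/2}\,\theta(h))_\theta$, $h\in K$, which all have the same norm.

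For large $B$, let $d_{A,B}(\sigma,\tau)$ equal $\psi_A(\sigma^{-1}\tau)$ if $\sigma^{-1}\tau\in K$, and $B$ otherwise. This is a neutral metric. To see that it is of negative type, place a copy of the above vectors for each coset $\sigma K$ in mutually orthogonal subspaces. Then add one coordinate per coset to raise every squared norm to $B/2$.

Let $\mu$ be the law on $\mathbb F_2^k$ whose coordinates are independent and equal $1$ with probability $1/3$. Then $\mathbb E_\mu\chi_a=3^{-|a|}$ and $\max\mu=(2/3)^k\le e^{-0.4k}$. Let $\omega(x,s)=\mu(x)/2$. As $B\to\infty$, the error law of $G_{d_{A,B}}$ tends to the following law on $K$:
$$\nu_A(x,s)=\frac{\omega(x,s)}{Z_A}\prod_{j}\big(1+ts\chi_{a_j}(x)\big),\qquad Z_A=\mathbb E_\omega\prod_j\big(1+ts\chi_{a_j}(x)\big).$$
Expanding the product shows that $Z_A\ge1$.

Choose $B$ so large that, for every $A$, passing to this limit changes the law of $\max(n,N)$ votes by at most $1/100$ in total variation. We work with $\nu_A$ from now on.

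**Step 2: A rule that knows $A$ needs at most $N$ votes.** Any vote reveals the coset $\sigma^*K$. After fixing a representative of this coset, the truth is some $(x^*,s^*)$, and the votes are $(x^*+x,s^*s)$ with $(x,s)\sim\nu_A$.

Fix a coordinate $i$ and let $\chi(x)=(-1)^{x_i}$. Then $\nu_A\propto(1+\chi/3)W$, where $W$ is a positive function whose expansion in characters has nonnegative coefficients. Hence $r=\sum W\chi/\sum W$ lies in $[0,1]$, and
$$\mathbb E_{\nu_A}\chi=\frac{r+1/3}{1+r/3}\ge\frac13 .$$
By Hoeffding's inequality, coordinatewise majority recovers $x^*$ except with probability at most $ke^{-N/18}=o(1)$.

Given $x^*$, the laws for the two values of $s^*$ have Hellinger affinity $(1-t^2)^{\ell/2}/Z_A\le e^{-4/N}$. So the likelihood ratio test that uses the correct $x^*$ errs with probability at most $e^{-4}$. By a union bound, the total error under $G_{d_{A,B}}$ is at most $o(1)+e^{-4}+1/100<1/4$. Thus $N(d_{A,B})\le N$.

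**Step 3: For random $A$, the votes hide $s^*$.** Let the truth be $\mathrm{id}=(0,1)$, and let $P$ be the law of $n$ votes when $A$ is uniformly random. We show that $P$ is within $o(1)$ of $\omega^n$ in total variation.

For a profile $\pi=((x^i,s^i))_{i\le n}$, put
$$R_a=\prod_{i=1}^n\big(1+ts^i\chi_a(x^i)\big),\qquad R=\mathbb E_aR_a,\qquad q(a)=2^{-k}R_a/R,$$
where $\mathbb E_a$ is the uniform average over $\mathbb F_2^k$. Then $q$ is a probability distribution. By Jensen's inequality,
$$\frac{P(\pi)}{\omega^n(\pi)}=\mathbb E_A\Big[Z_A^{-n}\prod_jR_{a_j}\Big]=R^\ell\,\mathbb E_{A\sim q^\ell}\big[Z_A^{-n}\big]\ \ge\ R^\ell\big(\mathbb E_{A\sim q^\ell}Z_A\big)^{-n}.\tag{5}$$

For $\pi\sim\omega^n$ we have $\mathbb ER_a=1$ and $\mathbb ER_a^2=(1+t^2)^n\le e^{0.01k}$. By (4) and convexity of the exponential,
$$\mathbb E[R_aR_b]=\big(1+t^23^{-|a+b|}\big)^n\le1+3^{-|a+b|}e^{0.01k}.$$
Averaging over $a$ and $b$ gives $\operatorname{Var}R\le(2/3)^ke^{0.01k}\le e^{-0.39k}$. By the inequalities of Chebyshev and Markov, with $\omega^n$-probability $1-o(1)$,
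$$|R-1|\le e^{-0.1k}\qquad\text{and}\qquad\mathbb E_aR_a^2\le e^{0.02k}.$$

Fix such a profile, and let $\hat q(x)=\sum_aq(a)\chi_a(x)\in[-1,1]$. Parseval's identity gives
$$\sum_x\hat q(x)^2=\mathbb E_aR_a^2/R^2\le2e^{0.02k},$$
so $\mathbb E_\mu\hat q^2\le2e^{-0.38k}$. Since $\cosh(yz)\le1+z^2e^{y}$ for $y\ge0$ and $|z|\le1$,
$$\mathbb E_{A\sim q^\ell}Z_A=\mathbb E_\omega\big(1+ts\hat q(x)\big)^\ell\le\mathbb E_\mu\cosh\big(\ell t\,\hat q(x)\big)\le1+2e^{-0.29k}.$$
By (4), the right side of (5) is at least
$$(1-e^{-0.1k})^\ell\,(1+2e^{-0.29k})^{-n}=1-o(1).$$
Thus $P\ge(1-o(1))\,\omega^n$ on a set of $\omega^n$-probability $1-o(1)$, which proves the claim.

**Step 4: Conclusion.** Changing the truth to $(0,-1)$ flips every $s^i$, and this leaves $\omega^n$ unchanged. The two truths therefore give laws within $o(1)$ of each other. Averaged over $A$ and these two truths, any rule is correct under $G_{d_{A,B}}$ with probability at most $1/2+o(1)+1/100<3/4$. So it fails to succeed for some $A$. ■ (Proof of Theorem 3)

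## 5. Impossibility for Larger Classes and for Classical Rules

We first show that each assumption in Theorem 1 is needed. Let $d_0=d_{KT}/\binom m2$, a metric in $\mathcal N_m$ with values in $[0,1]$.

**Theorem 4.** *There are a neutral metric $d_1$ and a metric $d_2$ of negative type with the following properties.*

1. *$N(d_0)$, $N(d_1)$ and $N(d_2)$ are all $O(m^4\log m)$.*
2. *For each $i\in\{1,2\}$, a rule that succeeds with $n$ votes under both $G_{d_0}$ and $G_{d_i}$ has $n\ge m!/15$.*
3. *$G_{d_1}$ is monotone with respect to some metric in $\mathcal N_m$.*

*Proof.* Write $\bar\sigma$ for the reverse of $\sigma$. Let $d_1(\sigma,\tau)=2-d_0(\sigma,\tau)$ for $\sigma\ne\tau$. Its nonzero values lie in $[1,2]$, so it is a neutral metric. Let $\phi$ exchange $\mathrm{id}$ and $\overline{\mathrm{id}}$ and fix all other rankings. Then $d_2(\sigma,\tau)=d_0(\phi(\sigma),\phi(\tau))$ is a metric of negative type.

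In all three models, every vote has probability at most $e^2/m!$. For $\sigma\ne\bar\tau$ we have $d_1(\sigma,\bar\tau)=1+d_0(\sigma,\tau)$. So $G_{d_1}$ with truth $\bar\tau$ and $G_{d_0}$ with truth $\tau$ agree after conditioning on the vote not being $\bar\tau$. Similarly, $G_{d_2}$ with truth $\overline{\mathrm{id}}$ differs from $G_{d_0}$ with truth $\mathrm{id}$ by an exchange of two probabilities. In both cases the total variation distance is at most $e^2/m!$ and the truths differ. Success requires $ne^2/m!\ge1/2$, which proves (2).

Swapping a wrongly ordered pair decreases the Kendall tau distance to the truth by at least one. Under $G_{\beta d_{KT}}$, each pair is therefore ordered correctly with probability at least $1/(1+e^{-\beta})$. For $d_0$ this is $1/2+\Omega(m^{-2})$, so pairwise majority errs with probability at most $1/8$ given $O(m^4\log m)$ votes. Relabeling rankings by $\phi$ gives the same bound for $d_2$. Reversing the output gives it for $d_1$, with an additional error of $o(1)$. This proves (1).

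For (3), add a large constant to the nonzero values of $d_1$. ■ (Proof of Theorem 4)

Next we consider existing rules. A rule is *PM-c* if it returns $\tau$ whenever strict majorities agree with $\tau$ on every pair. It is *PD-c* if it returns $\tau$ whenever, for all $a$ above $b$ in $\tau$ and all $j<m$, more voters place $a$ than $b$ in the first $j$ positions. These families include the Kemeny rule and all positional scoring rules (Caragiannis et al., 2013).

**Theorem 5.** *Modal ranking needs $2^{\Omega(m)}$ votes to succeed under $G_{d_{KT}}$, although $N(d_{KT})=O(\log m)$. For every $m\ge3$, there is a distance $d\in\mathcal N_m$ such that no PM-c or PD-c rule is accurate in the limit under $G_d$.*

*Proof.* The bound on $N(d_{KT})$ follows from the pairwise estimate above. Products of disjoint adjacent transpositions show that $Z\ge(1+1/e)^{\lfloor m/2\rfloor}$. Modal ranking can be correct only if the truth is among the votes, which has probability at most $n/Z$.

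For the second claim, choose $v\in\mathbb R^m$ with sum zero, $v_2>v_1>0$ and $v_1>v_3>\dots>v_m$. The partial sums $V_j=v_1+\dots+v_j$ are positive for $j<m$. Let
$$d(\sigma,\tau)=\frac\beta2\sum_a\big(v_{\sigma^{-1}(a)}-v_{\tau^{-1}(a)}\big)^2 .$$
Then $\nu_d(g)\propto\exp(\beta\sum_jv_jv_{g(j)})$. Take the truth to be $\mathrm{id}$. The derivative of a probability at $\beta=0$ is its covariance with $\sum_jv_jv_{g(j)}$ under the uniform law. This gives
$$\Pr[a\text{ is in the first }j\text{ positions}]=\frac jm+\frac{\beta v_aV_j}{m-1}+O(\beta^2),$$
$$\Pr[a\succ b]-\Pr[b\succ a]=\frac{2\beta(v_a-v_b)}{m(m-1)}\sum_{j<m}V_j+O(\beta^2).$$
For small $\beta>0$, every PM-c or PD-c rule therefore converges to $2\succ1\succ3\succ\dots\succ m$. ■ (Proof of Theorem 5)

## 6. Computation for Local Distances

Evaluating Definition 1 directly requires matrices of order $m!$. Smaller matrices suffice when the features are local. Let $\mathcal T_k$ be the set of $k$-tuples of distinct elements of $[m]$. A distance $d\in\mathcal N_m$ is *$k$-local* if
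$$d(\sigma,\tau)=\sum_{x\in\mathcal T_k}\|\varphi(\sigma^{-1}x)-\varphi(\tau^{-1}x)\|^2$$
for some map $\varphi$ from $\mathcal T_k$ to a Euclidean space. The footrule, Spearman and Hamming distances are $1$-local, and $d_{KT}$ is $2$-local. Let $\Delta=\max(1,\max_gd(g))$. A graph is *rigid* if it has no nontrivial automorphism.

**Theorem 6.** *For each fixed $k$, there is a rule that succeeds under $G_d$ for every $k$-local $d\in\mathcal N_m$ whenever $n\ge\mathrm{poly}(m,N(d),\Delta)$. Its running time is polynomial in $n$ and quasipolynomial in $m$, and it is polynomial in both for $k=1$. If a polynomial-time rule has such a guarantee for $k=2$, then isomorphism of rigid graphs is in RP.*

*Proof.* Let $N=N(d)$ and $D=|\mathcal T_k|$. Let $\rho(g)$ be the permutation matrix of $g$ on $\mathcal T_k$, and extend $\rho$ to functions as we did $\lambda$. Put $\nu=\nu_d$ and $S=\rho(\nu)$. Then $S$ is symmetric and positive semidefinite, because
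$$m!\,z^TSz=\sum_{g,h}\nu(g^{-1}h)\langle\rho(g)z,\rho(h)z\rangle\ge0 .$$

**Step 1: A margin.** Translate $\varphi$ to have mean zero, and let $W$ be its Gram matrix. Then $d(g)=2\operatorname{tr}W-f(g)$, where $f(g)=2\operatorname{tr}(W\rho(g))$. The average of $f$ is zero, so $2\operatorname{tr}W\le\Delta$.

The function $f$ differs from $\ln\nu$ by a constant. Since $\ln(a/b)\ge1-b/a$, inequality (1) shows that the sum in (2) for this $f$ is at least $H_u(\nu)$. With $p$ as in Lemma 4, the same sum equals $2\operatorname{tr}(W\rho(p))$, which is at most $\Delta\|\rho(p)\|\le2\Delta\|(I-\rho(u))S\|$. By Lemma 2,
$$\|(I-\rho(u))S\|\ge\frac1{8N\Delta}\qquad\text{for all }u\ne\mathrm{id}.\tag{6}$$

**Step 2: The rule.** Let $\varepsilon=n^{-1/3}$ and $\eta=4\sqrt\varepsilon$. Compute $\widehat M=\frac1n\sum_i\rho(\sigma_i)$ and a matrix $\widehat S$ within $\varepsilon$ of $(\widehat M^T\widehat M)^{1/2}$. Form a graph on the $2D$ rows of these two matrices, joining rows at distance at most $\eta$. Color each row by its connected component. Return a permutation $\tau$ such that, for every $x\in\mathcal T_k$, row $\tau x$ of $\widehat M$ has the color of row $x$ of $\widehat S$. If there is none, return any ranking.

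For $k=1$, finding $\tau$ amounts to matching colors. For fixed $k$, it is an isomorphism problem for colored $k$-ary relations. This reduces in polynomial time to graph isomorphism, which is solvable in quasipolynomial time (Babai, 2016).

**Step 3: Correctness.** Let $M=\rho(\sigma^*)S$, so that $S=(M^TM)^{1/2}$. Take $n>(96N\Delta)^6D^9$. By Lemma 1, $\|\widehat M-M\|\le\varepsilon$ with probability at least $3/4$. Assume this event.

For $X,Y\succeq0$ we have $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Hence $\|\widehat S-S\|\le\varepsilon+\sqrt{2\varepsilon}$. Row $\sigma^*x$ of $M$ equals row $x$ of $S$, and $2\varepsilon+\sqrt{2\varepsilon}\le\eta$. So $\sigma^*$ satisfies the color condition.

If $\tau$ also satisfies it, then rows $\tau x$ and $\sigma^*x$ of $M$ are within $2D\eta+2\varepsilon\le3D\eta$ of each other for every $x$. Thus
$$\|(I-\rho(\tau^{-1}\sigma^*))S\|\le3D^{3/2}\eta<\frac1{8N\Delta},$$
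and (6) gives $\tau=\sigma^*$.

**Step 4: Hardness.** Let $X$ be a rigid graph on $[m]$. Let $\varphi(i,j)$ be $1/m$ if $\{i,j\}$ is an edge and $0$ otherwise. The resulting distance is $d(\sigma,\tau)=2|\sigma X\triangle\tau X|/m^2\le1$. It is positive off the diagonal by rigidity.

We check that $N(d)$ is polynomial. For $u\ne\mathrm{id}$, the function $w(g)=d(g)-d(ug)$ lies in the span of the entries of $\rho$. This space has dimension at most $m^4$ and is invariant under translations. Its orthogonal projection therefore has constant diagonal, of value at most $m^4/m!$. It follows that the average of $w^2$ is at least $w(\mathrm{id})^2/m^4\ge4m^{-8}$. As $0\le d\le1$, we obtain $H_u(\nu_d)\ge m^{-8}/e$. Maximum likelihood errs with probability at most $m!(1-m^{-8}/(2e))^n$, so $N(d)=O(m^9\log m)$.

Given a second graph $Y$, generate votes by drawing uniform rankings $\sigma$ and accepting each with probability $\exp(-2|\sigma X\triangle Y|/m^2)\ge1/e$. If $Y=\sigma^*X$, the accepted rankings are votes from $G_d$ with truth $\sigma^*$. Run the rule on polynomially many of them, and answer yes exactly when its output maps $X$ to $Y$. ■ (Proof of Theorem 6)

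## 7. Discussion

Modal ranking uses one property of the truth: it is the most likely vote. This holds for every metric, but observing it can take exponentially many votes. For Mallows models with a neutral distance of negative type, the errors around the truth are also positive definite. That property can be checked to accuracy $\varepsilon$ from $O(m\log m/\varepsilon^2)$ votes, although the noise model has on the order of $m!$ parameters.

Our results have limits. The class $\mathcal N_m$ omits some natural metrics. For example, the Cayley distance, which counts arbitrary transpositions, is not of negative type; to see this, take $z$ to be the sign function on $S_3$. For such metrics, Corollary 1 gives accuracy only in the limit. Theorem 3 is a worst-case statement, and smaller classes of distances may allow better bounds. We do not know whether the extra factor $L^2$ in Theorem 2 is necessary, and we have not optimized the polynomial in Theorem 6.

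## Appendix

If $U$ is orthogonal and both $S$ and $US$ are positive semidefinite, then $US=S$. The next lemma is an approximate version whose error is linear and does not depend on the dimension.

**Lemma 5** (Rigidity Lemma)**.** *Let $S,Q\succeq0$ be real matrices and let $U$ be orthogonal. If $\|US-Q\|\le\varepsilon$, then $\|(I-U)^2S\|\le20\varepsilon$.*

*Proof.* Let $F=US-SU^T$. Since $Q$ is symmetric and positive semidefinite,
$$\|F\|\le2\varepsilon\qquad\text{and}\qquad US+SU^T\succeq-2\varepsilon I.\tag{7}$$
The matrix $J=\mathrm i(U-U^T)$ is Hermitian with $\|J\|\le2$. Also $JS+SJ=\mathrm i(F+U^TFU)$, so $\|JS+SJ\|\le4\varepsilon$.

Write $J=J_+-J_-$ in terms of its positive and negative parts, and let $\theta=\|S^{1/2}J_+S^{1/2}\|$. If $\theta>0$, then $\theta$ is an eigenvalue of $J_+S$. A unit eigenvector $z$ lies in the range of $J_+$, so $Jz=J_+z$. Therefore
$$z^*(JS+SJ)z=2\operatorname{Re}(z^*J_+Sz)=2\theta,$$
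which gives $\theta\le2\varepsilon$. The same argument applied to $-J$ gives $\|S^{1/2}J_-S^{1/2}\|\le2\varepsilon$. Since $J^2\preceq2(J_++J_-)$,
$$\|JSJ\|=\|S^{1/2}J^2S^{1/2}\|\le8\varepsilon.$$

By (7),
$$(I+U)S(I+U)^T=S+USU^T+US+SU^T\succeq S-2\varepsilon I .$$
Let $B=I-U$, and note that $B(I+U)=I-U^2=\mathrm iUJ$. Multiplying the last display by $B$ on the left and $B^T$ on the right gives
$$0\preceq BSB^T\preceq UJSJU^T+2\varepsilon BB^T .$$
Hence $\|BSB^T\|\le16\varepsilon$. Finally, $BS=SB^T-F$, so $\|B^2S\|\le\|BSB^T\|+\|BF\|\le20\varepsilon$. ■ (Proof of Lemma 5)

**Lemma 6.** *For $d\in\mathcal N_m$, at most $5L$ of the intervals $(4^{j-1},4^j]$, $j\in\mathbb Z$, contain a value of $d$.*

*Proof.* The function $\sqrt d$ is a neutral metric, so all its closed balls of radius $2^j$ have the same size $b_j$. Suppose that $2^{j-1}<\sqrt{d(g)}\le2^j$. The balls of radius $2^{j-2}$ around $\mathrm{id}$ and $g$ are disjoint, and both lie in the ball of radius $2^{j+1}$ around $\mathrm{id}$. Hence $b_{j+1}\ge2b_{j-2}$.

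The sequence $b_j$ is nondecreasing and lies between $1$ and $m!$. So each residue class modulo $3$ contains at most $\log_2m!$ such indices $j$, and $3\log_2m!\le5L$. ■ (Proof of Lemma 6)
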